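# A Nearly Linear Expected Iteration Bound for the Linear Approximation Method for Concave Cost Flows in Random Layered Networks of Fixed Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear approximation method of Burkard, Dollani and Thach for uncapacitated single-source concave cost flows. In their tests on random layered networks the number of iterations is almost proportional to the number $n$ of vertices. We prove this law up to logarithmic factors. Suppose that the costs have the distribution used in those tests, that the layer size and the span of the arcs are fixed, and that the arc sets entering the layers are independent and complete with probability bounded away from zero. Then the unmodified method certifies an exact optimum after $O(n\log^w n)$ expected iterations, where $w$ bounds the number of state variables, and it needs at least $n$. For two vertices per layer and arcs between adjacent layers, $w=3$. In any acyclic network of fixed width with bounded costs, independent fixed charges of bounded density make the expected number of iterations polynomial. Without randomness it can be exponential for width three.

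**Key words:** Concave cost flows, Layered networks, Dynamic programming, Linear approximation, Average-case analysis

## 1. Introduction

Let $G=(V,E)$ be a digraph without parallel arcs on vertices $v_0,\dots,v_n$. Every arc leads from a smaller to a larger index, and only $v_0$ has no entering arc. Each $v\ne v_0$ has a demand $q(v)\ge0$, and the demands sum to $Q>0$. A *flow* is a vector $x\in\mathbb R_+^E$ with net inflow $q(v)$ at every $v\neq v_0$. Each arc has a concave cost $f_e:\mathbb R_+\to\mathbb R_+$ with $f_e(0)=0$. Such functions are nondecreasing and subadditive. The problem is

(P) minimize $c(x)=\sum_e f_e(x(e))$ over all flows $x$.

The minimum is attained by a *tree flow*, which uses at most one arc into each vertex [17]. Let $C_\ell$ be the set of vertices among $v_0,\dots,v_\ell$ that have an arc to a vertex beyond $v_\ell$. The network has *width* at most $w$ if $|C_\ell|\le w$ for all $\ell$.

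Burkard, Dollani and Thach [7] solve (P) by a dynamic program whose value functions are concave in $|C_\ell|$ variables. Their *linear approximation method* underestimates these functions by convex hulls of sampled points. They prove termination from the finiteness of the number of spanning trees, and we know of no better published bound. Their Table 1, however, is very regular. On random networks with two vertices per layer and 23 to 1103 vertices, the number of iterations per vertex stays between 3.2 and 3.7. We ask whether this persists for large networks.

The known polynomial cases of (P) do not explain it. The send-and-split method [9] is in general exponential in the number of sinks, and here every vertex but the source is a sink. Grids with a fixed number of rows are tractable because their tree flows produce polynomially many states [2]. The networks of [7] have exponentially many states, even with two vertices per layer.

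The closest iteration bounds concern dual dynamic programming, which underestimates value functions by cuts. Lan [11] and Zhang and Sun [18] count the regions of the state space in which the approximation has become accurate, and we use this idea too. For $n$ stages, $d$ state variables and a fixed positive tolerance, [18] gives an upper bound of order $n^{d+1}$ and a worst-case lower bound of order $n^d$. The linear bounds in these papers require discounting, a tolerance growing with $n$, or boundedly many states. Further worst-case bounds appear in [5, 12], and an average-case analysis of a two-stage decomposition method in [8].

In smoothed analysis [16], Beier and Vöcking [6] and Röglin and Teng [15] use rounding to turn pseudopolynomial algorithms for linear binary problems into algorithms that are polynomial under random perturbations. This produces new algorithms and does not bound the iterations of a given one.

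In this paper we analyse the method of [7] as it stands, with tolerance zero. Our main result, Theorem 5.1, is an expected bound of $O(n\log^w n)$ iterations. It holds for layered networks of fixed width with the cost distribution of [7], provided that the arc sets entering the layers are independent and complete with probability bounded away from zero. For the test family of [7] with two vertices per layer, the expectation lies between $n$ and $O(n\log^3n)$. The same argument gives a polynomial smoothed bound for every network of fixed width.

The states sampled at one stage depend on the data of the whole network, so they cannot be treated as independent. We therefore prove a deterministic bound first and use randomness only to estimate its terms. The main step shows that an underestimate can be steep only if the method makes a large correction at a nearby stage. We charge each iteration to a stage where a weighted correction is maximal, and this prevents errors from accumulating over the $n$ stages.

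Section 2 describes the method and Section 3 gives an exponential instance. Section 4 contains the deterministic bound, which is applied to random instances in Section 5.

## 2. The dynamic programming scheme and its linear approximation

For $0\le i\le j\le n$ let $E(i,j]$ be the set of arcs entering $v_{i+1},\dots,v_j$. It has at most $w(j-i)$ elements. A *state* of stage $\ell$ is a vector in $\mathbb R_+^{C_\ell}$, extended by zero to $V$. A vector $x\ge0$ on $E(i,j]$ *links* a state $s$ of stage $j$ to a state $z$ of stage $i$ if

- its net inflow is $q(v)+s(v)$ at $v=v_{i+1},\dots,v_j$, and
- its outflow is $z(v)-s(v)$ at $v=v_0,\dots,v_i$.

Links over adjacent intervals can be concatenated.

A flow $x$ has states $s_0,\dots,s_n$, where $s_\ell(v)$ is the amount that $v\in C_\ell$ sends directly to vertices beyond $v_\ell$. Its restriction $x(i,j]$ links $s_j$ to $s_i$. Let $P_\ell$ be the set of the states $s_\ell$ of all flows. Both $P_0$ and $P_n$ are single points. Every state in $P_j$ can be linked to some state of stage $i$, and all such states lie in $P_i$.

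Define
$$(B_\ell F)(s)=\min\{c(x)+F(z)\mid x\text{ links }s\text{ to }z\text{ over }(\ell-1,\ell]\}.$$
If $F$ is nonnegative and concave, the minimum is attained by a link that uses at most one arc. Hence $B_\ell F$ is again nonnegative and concave. The value functions are $H_0=0$ and $H_\ell=B_\ell H_{\ell-1}$, and $H_n$ is the optimal value of (P).

**Linear Approximation Method** [7]. Fix a tolerance $\rho\ge0$. Put $H^1_\ell=0$ for $\ell<n$, and $H_0^k=0$ for all $k$. Iteration $k=1,2,\dots$ has three steps.

- **Step 1.** For $\ell=n,\dots,1$ compute $\gamma^k_\ell=(B_\ell H^k_{\ell-1})(s^k_\ell)$. Choose a minimizing link that uses at most one arc, and let it define $s^k_{\ell-1}$. Together these links form a tree flow $x^k$.
- **Step 2.** For $1\le\ell<n$ put
$$H^{k+1}_\ell(s)=\max\Big\{\sum_{j\le k}\gamma_\ell^jr_j\ \Big|\ \sum_{j\le k}r_js_\ell^j\le s,\ \sum_{j\le k}r_j\le1,\ r_j\ge0\Big\}.\tag{1}$$
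- **Step 3.** Stop if the best flow found so far costs at most $\gamma_n^k+\rho$.

Let $K$ be the number of iterations. Ties may be broken arbitrarily. The optional local search of [7] changes only the best flow found and affects none of our bounds. The function (1) is the least nonnegative concave function that is at least $\gamma_\ell^j$ at $s_\ell^j$ for all $j\le k$. We also write $H_n^k=\gamma_n^k$.

LEMMA 2.1. *For $1\le\ell<n$ we have $H_\ell^k\le H_\ell^{k+1}\le B_\ell H^k_{\ell-1}\le H_\ell$. If $x$ links $s$ to $z$ over $(i,j]$, then*
$$H_j^k(s)\le c(x)+H_i^k(z)\quad\text{and}\quad H_j(s)\le c(x)+H_i(z).\tag{2}$$

*Proof.* Monotonicity in $k$ is clear from (1). It implies that the nonnegative concave function $B_\ell H^k_{\ell-1}$ is at least $\gamma_\ell^j$ at $s^j_\ell$ for all $j\le k$. So this function dominates $H_\ell^{k+1}$. The comparison with $H_\ell$ follows by induction on $\ell$, and (2) follows one stage at a time. □

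The *regret* of a flow on $(i,j]$ is
$$R(i,j]=c(x(i,j])+H_i(s_i)-H_j(s_j).$$
It is nonnegative and additive over adjacent intervals. In iteration $k$, the *jump* and the *error* at stage $\ell$ are
$$J_\ell=\gamma^k_\ell-H^k_\ell(s^k_\ell),\qquad d_\ell=H_\ell(s^k_\ell)-H^k_\ell(s^k_\ell).$$
By Lemma 2.1, $0\le J_\ell\le d_\ell$. In all later iterations, $H_\ell$ exceeds its underestimate at $s_\ell^k$ by at most $d_\ell-J_\ell$. Note that $J_n=0$.

LEMMA 2.2. *The flow $x^k$ satisfies*
$$H_j^k(s^k_j)=c(x^k(i,j])+H_i^k(s^k_i)-\sum_{i<\ell\le j}J_\ell,\tag{3}$$
$$d_j+R(0,j]=\sum_{\ell\le j}J_\ell.\tag{4}$$
*If all jumps vanish, the method stops.*

*Proof.* Summing $H_\ell^k(s_\ell^k)+J_\ell=c(x^k(\ell-1,\ell])+H^k_{\ell-1}(s^k_{\ell-1})$ gives (3). The case $i=0$ gives (4). If all jumps vanish, (3) gives $\gamma_n^k=c(x^k)$. □

## 3. Lower bounds on the number of iterations

The following bounds serve for comparison with Section 5. The cancellation of quadratic terms in part (ii) is familiar from half-products [4].

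PROPOSITION 3.1. *Let $\rho=0$.*

*(i) If every flow has positive cost on $(v_0,v_1)$, then $K\ge n$.*

*(ii) For every $m\ge1$ there is a network of width at most three with $n=2m+1$ and $K>2^m$.*

*Proof.* (i) For $k<n$, Lemma 2.1 gives $\gamma_n^k\le B_n\cdots B_{n-k+1}0$. This is at most the cost of an optimal flow on $E(n-k,n]$, which is less than $H_n$.

(ii) Take the vertices $v_0,u_0,a_1,u_1,\dots,a_m,u_m$ in this order. The nonzero demands are $q(a_i)=t_i=2^{-i}$ and $q(u_m)=2$. The arc $(v_0,u_0)$ costs $g(\xi)=6\xi-\xi^2$ for $\xi\le3$, and $9$ beyond. Put $M=10(m+1)$. For $\xi>0$ the other arcs have these costs:

| arc | $(u_{i-1},u_i)$ | $(v_0,a_i)$ | $(u_{i-1},a_i)$ | $(a_i,u_i)$ |
|---|---|---|---|---|
| cost | $9$ | $M\xi$ | $9+Mt_i-g(t_i)$ | $2t_i\xi$ |

Put $\kappa_i=9i+M(t_1+\dots+t_i)$. We claim that for $2\le S\le2+2^{-i}$, the least cost of serving $a_1,\dots,a_i$ and delivering $S$ to $u_i$ is $\kappa_i+g(S)$. This is clear for $i=0$. In the induction step there are four choices of arcs into $a_i$ and $u_i$.

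- The arcs $(v_0,a_i),(u_{i-1},u_i)$ give the claimed value.
- So do $(u_{i-1},a_i),(a_i,u_i)$, since $g(S+t_i)=g(S)+g(t_i)-2t_iS$.
- The arcs $(u_{i-1},a_i),(u_{i-1},u_i)$ cost $9-2t_iS>0$ more.
- The arcs $(v_0,a_i),(a_i,u_i)$ cost at least $2M>\kappa_i+g(S)$.

Thus there are $2^m$ optimal flows, with distinct values $S\in[2,3)$ on $(v_0,u_0)$. Suppose that one of these values has not been sampled before iteration $k$, and let $s_1$ be the state of the corresponding flow. Strict concavity gives $H_1^k(s_1)<g(S)$. Then (2) gives $\gamma_n^k<H_n$, so the method does not stop in iteration $k$. □

## 4. An upper bound on the number of iterations

Let the width be at most $w$, and let $U\ge1$ satisfy
$$q(v)\le U,\qquad f_e(\xi)\le U(1+\xi)\quad(0\le\xi\le Q)$$
for all vertices and arcs. Let $\nu$ be the least number of intervals $[t,2t]$ that cover all positive subset sums of the demands. If $q_{\min}$ is the least positive demand, then
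$$\nu\le\min\{1+\log_2(Q/q_{\min}),\ n(1+\log_2n)\}.\tag{5}$$
The second bound holds because a subset sum is within a factor $n$ of its largest term.

We call an interval $(i,j]$ a *gate* if it has two properties.

- **(G1)** Every state in $P_j$ can be linked to every state in $P_i$.
- **(G2)** There are a stage $h$ with $i\le h\le j$ and a vertex $u$ such that, for every tree flow, the *bypass* $y=\sum_{v\ne u}s_h(v)$ satisfies $y=0$ or $R(i,j]\ge1+y$.

Every interval with $i=0$ or $j=n$ is a gate: take $h=0$, $u=v_0$ in the first case and $h=n$ in the second. An interval $(i',j']$ that contains a gate $(i,j]$ is also a gate. To check (G1), let $s\in P_{j'}$ and $z\in P_{i'}$. Link $s$ to some state in $P_j$, link that state to the stage $i$ state of a flow having state $z$, and follow this flow to $z$.

Fix a partition $0=b_0<b_1<\dots<b_g=n$ whose *blocks* $(b_{m-1},b_m]$ are all gates, with a choice of $h$ and $u$ for each. The partition with one block always qualifies. Add empty blocks at both ends by putting $b_{-1}=0$ and $b_{g+1}=n$. For a stage $\ell$ in block $m=m(\ell)$ define
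$$a(\ell)=b_{m-2},\qquad b(\ell)=b_{m+1},\qquad\lambda_\ell=\sum_{i=1}^n2^{\,2-|m(i)-m(\ell)|}.$$
Thus $\lambda_\ell$ measures the lengths of the blocks near $\ell$, and $b(\ell)-a(\ell)\le\lambda_\ell\le4n$.

Let $h(\ell)$ be the stage $h$ of block $m(\ell)+1$. For $0<\varepsilon\le1$, let $N_\ell$ be the set of the states $s_\ell$ of those tree flows that have zero bypass in this block and satisfy $R(\ell,h(\ell)]\le\varepsilon$.

THEOREM 4.1. *For every partition into gates, every $0<\varepsilon\le1$ and every $\rho\ge0$,*
$$K\le1+\sum_{\ell=1}^{n-1}|N_\ell|+c_w\Big(\frac{\nu U^2}{\varepsilon}\Big)^{w-1}\log\Big(\frac{2nU}{\varepsilon}\Big)\sum_{\ell=1}^{n-1}\lambda_\ell^{4w-3},$$
*where $c_w$ depends only on $w$.*

The partition is used only in the analysis. The proof rests on three lemmas, in which $\|\cdot\|$ is the $\ell_1$-norm.

LEMMA 4.2. *Let $x$ link $s\in P_j$ to $z\in P_i$, and suppose that $\tilde s\in P_j$ can be linked to $\tilde z\in P_i$. Then some link $x'$ from $\tilde s$ to $\tilde z$ satisfies*
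$$c(x')\le c(x)+wU(j-i)\big(1+\|s-\tilde s\|+\|z-\tilde z\|\big).$$

*Proof.* Put $\Delta=\|s-\tilde s\|+\|z-\tilde z\|$, and let $\tilde x$ link $\tilde s$ to $\tilde z$. The net inflows of $\tilde x-x$ have total absolute value at most $\Delta$. Decompose $\tilde x-x$ into paths and cycles that agree with it in sign on every arc [10], and add only the paths to $x$.

The result $x'$ lies between $x$ and $\tilde x$ on every arc and has the same net inflows as $\tilde x$. So it links $\tilde s$ to $\tilde z$. Since $|x'(e)-x(e)|\le\Delta$, monotonicity and subadditivity give $f_e(x'(e))\le f_e(x(e))+U(1+\Delta)$. Sum over $E(i,j]$. □

Define the *spread* of a state by $\operatorname{spr}(s)=\sum_vs(v)-\max_vs(v)$. The cells in the next lemma shrink towards the boundary of $P_\ell$, like the Macbeath regions used in convex approximation [3].

LEMMA 4.3. *Let $1\le\ell<n$ and $0<\eta\le1$. The stage $\ell$ states of tree flows can be divided into $O_w((\nu/\eta)^{w-1})$ cells such that any two states $s,s'$ in one cell satisfy*
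$$s'+(s'-s)/\eta\in P_\ell,\qquad\|s'-s\|\le2\eta\operatorname{spr}(s').$$

*Proof.* For $i>\ell$ let $\Gamma_i\subseteq C_\ell$ be the set of vertices from which $v_i$ can be reached within $E(\ell,n]$. By path decomposition, $s\in P_\ell$ if and only if each demand $q(v_i)$, $i>\ell$, can be distributed over $\Gamma_i$ so that the loads add up to $s$. By the supply–demand theorem [10], this means that $\sum_vs(v)=\sum_{i>\ell}q(v_i)$ and
$$\psi_X(s):=\sum_{v\in X}s(v)-\sum_{i>\ell:\ \Gamma_i\subseteq X}q(v_i)\ge0\qquad(X\subseteq C_\ell).$$
A tree flow does not split any demand, so for its state every $\psi_X(s)$ is a subset sum of demands.

As thresholds take $0$ and, for each of the $\nu$ intervals $[t,2t]$, the numbers $t(1+i\eta)$ with $0\le i\le\lceil1/\eta\rceil$. There are at most $4\nu/\eta$ thresholds. Put two states in the same cell if $\psi_X-\tau$ has the same sign (negative, zero or positive) at both, for every $X$ and every threshold $\tau$. This involves $M\le2^{w+2}\nu/\eta$ hyperplanes in an affine space of dimension at most $w-1$. They produce at most $(2M+1)^{w-1}$ sign patterns.

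Within a cell, $|\psi_X(s')-\psi_X(s)|\le\eta\psi_X(s')$ for all $X$. This proves the first assertion. Taking $X=\{v\}$ gives $|s'(v)-s(v)|\le\eta s'(v)$. So the differences in all coordinates other than a largest coordinate of $s'$ sum to at most $\eta\operatorname{spr}(s')$. The remaining difference obeys the same bound, since $s$ and $s'$ have equal sums. □

Fix a stage $\ell<n$. Write $\lambda,a,b$ for $\lambda_\ell,a(\ell),b(\ell)$, and use the cells of Lemma 4.3 with
$$\eta=\frac{\varepsilon}{12wU^2\lambda^4}.\tag{6}$$
We say that an iteration is *concentrated at $\ell$* if
$$\varepsilon\le\sum_{i\le b}J_i\le\lambda J_\ell.\tag{7}$$

LEMMA 4.4. *Let iterations $k<k'$ be concentrated at $\ell$, with states $s,s'$ and errors $d,d'$ at that stage. If $s$ and $s'$ lie in the same cell, then $d'\le(1-\frac1{2\lambda})d$.*

*Proof.* Put $H=H_\ell$ and $D=H_\ell^{k'}$, and let $A$ be the sum in (7) for iteration $k'$. Then $\varepsilon\le A\le\lambda d'$. By (4) and (7), the jump at $\ell$ in iteration $k$ is at least $d/\lambda$. Therefore
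$$H(s)-D(s)\le(1-1/\lambda)d.\tag{8}$$

We first bound the spread of $s'$. By (4), the regret of $x^{k'}$ on $(0,b]$ is at most $A$. By (G2), its state at $h(\ell)$ therefore has spread at most $A$. When a tree flow passes from stage $i$ to stage $i-1$, the sum of its state grows by $q(v_i)$ and the largest coordinate does not decrease. Hence $\operatorname{spr}(s')\le A+U\lambda$.

By Lemma 4.3, the points
$$z'=s'+(s'-s)/\eta,\qquad z=s+(s-s')/\eta$$
belong to $P_\ell$, and $\|z'-s'\|=\|z-s\|\le\Delta:=2(A+U\lambda)$. Since $s'=(s+\eta z')/(1+\eta)$ and $s=(s'+\eta z)/(1+\eta)$, concavity gives
$$D(s)-D(s')\le\eta\big(D(s')-D(z')\big),\qquad H(s')-H(s)\le\eta\big(H(s)-H(z)\big).\tag{9}$$

The interval $(\ell,b]$ contains a gate, so $s_b^{k'}$ can be linked to $z'$. Apply Lemma 4.2 to $x^{k'}(\ell,b]$ to obtain such a link. Using (2) for the new link and (3) for the old one, we get
$$D(s')-D(z')\le A+wU(b-\ell)(1+\Delta).\tag{10}$$

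Next choose a link $x$ from $z$ to some $z_a\in P_a$ with $H(z)=c(x)+H_a(z_a)$. The interval $(a,\ell]$ contains a gate, so $s$ can also be linked to $z_a$. Lemma 4.2 and (2) give
$$H(s)-H(z)\le wU(\ell-a)(1+\Delta).\tag{11}$$

Since $b-a\le\lambda$ and $A\ge\varepsilon$, the right-hand sides of (10) and (11) sum to at most
$$A+wU\lambda(1+2A+2U\lambda)\le\frac{6wU^2\lambda^2A}{\varepsilon}\le\frac{6wU^2\lambda^3d'}{\varepsilon}=\frac{d'}{2\lambda\eta}.$$
Adding (8) and the two inequalities (9) now yields
$$d'=H(s')-D(s')\le\Big(1-\frac1\lambda\Big)d+\frac{d'}{2\lambda}.$$
The claim follows because $1-\frac1\lambda\le(1-\frac1{2\lambda})^2$. □

*Proof of Theorem 4.1.* Consider an iteration in which the method does not stop. By Lemma 2.2 some jump is positive. Choose $\ell$ to maximize $2^{-m(\ell)}J_\ell$. Then $\ell<n$ and
$$A:=\sum_{i\le b(\ell)}J_i\le J_\ell\sum_{i\le b(\ell)}2^{m(i)-m(\ell)}\le\lambda_\ell J_\ell.$$

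Suppose first that $A<\varepsilon$. Let $i$ be the least stage with $J_i>0$. Then $i\le\ell$, so (4) gives $R(0,b(i)]\le A<\varepsilon\le1$. By (G2) the bypass in block $m(i)+1$ is zero, and thus $s_i^k\in N_i$. Also $d_i\le J_i$ by (4). After this iteration the underestimate is therefore exact at $s_i^k$, and this state never has a positive jump again. So this case occurs at most $\sum_i|N_i|$ times.

If $A\ge\varepsilon$, the iteration is concentrated at $\ell$, and we charge it to the cell of $s_\ell^k$. Its error satisfies
$$\frac{\varepsilon}{4n}\le J_\ell\le d_\ell\le H_\ell(s_\ell^k)\le nU(1+nU).$$
By Lemma 4.4, each cell of stage $\ell$ is charged $O(\lambda_\ell\log(2nU/\varepsilon))$ times. By Lemma 4.3 and (6), stage $\ell$ has $O_w((\nu U^2\lambda_\ell^4/\varepsilon)^{w-1})$ cells. Summing over $\ell$ and adding the final iteration proves the theorem. □

## 5. Random instances

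Fix integers $r,\sigma\ge1$ and a number $\theta>0$. A *random layered network* has a layer $L_0=\{v_0\}$ and layers $L_1,\dots,L_p$ of $r$ vertices each. The vertices are numbered layer by layer, and $n=rp$. The data are as follows.

- **Arcs.** The arcs entering a layer come from the $\sigma$ preceding layers, and each vertex of the layer receives at least one. These arc sets are independent for different layers. Each is *complete*, meaning that it contains all admissible arcs, with probability at least $\theta$.
- **Demands.** They are arbitrary numbers in $[0.1,10^4]$, chosen independently of the arcs and costs.
- **Costs.** For $\xi>0$ we have $f_e(\xi)=\alpha_1+\alpha_2\xi+\alpha_3\xi^{\alpha_4}$. The parameters $\alpha_1,\alpha_2,\alpha_3$ are uniform on $[0,100]$ and $\alpha_4$ is uniform on $[0,1]$. All are drawn independently for each arc.

The case $r=2$, $\sigma=1$, $\theta=1$ covers the first test family of [7] with two vertices per layer. For its other layered tests, [7] does not specify the distribution of the arcs. They are covered if that distribution meets the assumption above.

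THEOREM 5.1. *Let $w=r(\sigma+1)-1$. For random layered networks, every $\rho\ge0$ and every fixed $\mu\ge1$,*
$$(\mathbb E K^\mu)^{1/\mu}=O(n\log^wn),$$
*with a constant depending only on $r,\sigma,\theta,\mu$. If $\rho=0$, then $K\ge n$ almost surely.*

THEOREM 5.2. *Fix $w$. Take any network of width at most $w$, any demands, and any concave functions $g_e:\mathbb R_+\to[0,1]$. For $\xi>0$ let $f_e(\xi)=\beta_e+g_e(\xi)$, where the $\beta_e\in[0,1]$ are independent with densities at most $\phi$. Then $\mathbb EK=O(n^{6w}\phi^w)$ for every $\rho\ge0$.*

Both proofs need a bound on $|N_\ell|$. The following lemma is a counting version of the winner gap estimates in [6, 15]. A family of sets *shatters* a set $I$ if every subset of $I$ is the intersection of $I$ with a member of the family. Pajor's lemma [14] states that a family of subsets of a finite set shatters at least as many sets as it has members.

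LEMMA 5.3. *For $\xi>0$ let $f_e(\xi)=\beta_e+g_e(\xi)$, where the $g_e$ are fixed nonnegative concave functions and the $\beta_e\ge0$ are independent with densities at most $\phi$. Fix a partition into gates, with stages $h$ and vertices $u$, that is valid for all values of the $\beta_e$. Then for $\mu\ge1$,*
$$(\mathbb E|N_\ell|^\mu)^{1/\mu}\le\big(1+(2\varepsilon\phi)^{1/\mu}\big)^{w(b(\ell)-\ell)}.$$

*Proof.* Put $h=h(\ell)$. All flows with zero bypass have the same state $\bar s$ at stage $h$. Consider the links from $\bar s$ over $(\ell,h]$ that use at most one arc into each vertex. Such a link $x$ and the state $z$ that it reaches are determined by its support $S\subseteq E(\ell,h]$.

Put $\Phi(S)=c(x)+H_\ell(z)$. This equals $\sum_{e\in S}\beta_e$ plus a term that involves no $\beta_e$ with $e\in E(\ell,h]$. The minimum of $\Phi$ is $H_h(\bar s)$. Let $\mathcal F$ be the family of supports whose value is within $\varepsilon$ of the minimum. Then $|N_\ell|\le|\mathcal F|$.

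Fix $I\subseteq E(\ell,h]$ and condition on all $\beta_e$ with $e\notin I$. This determines the numbers
$$\Phi_0=\min_{S\cap I=\emptyset}\Phi(S),\qquad\Phi_e=\min_{S\cap I=\{e\}}\big(\Phi(S)-\beta_e\big)\quad(e\in I).$$
If $\mathcal F$ shatters $I$, then $\Phi_0$ and all $\Phi_e+\beta_e$ are finite and within $\varepsilon$ of the minimum. So $|\beta_e-(\Phi_0-\Phi_e)|\le\varepsilon$ for every $e\in I$, which has probability at most $(2\varepsilon\phi)^{|I|}$.

Pajor's lemma and Minkowski's inequality now give
$$(\mathbb E|\mathcal F|^\mu)^{1/\mu}\le\sum_{I\subseteq E(\ell,h]}(2\varepsilon\phi)^{|I|/\mu}=\big(1+(2\varepsilon\phi)^{1/\mu}\big)^{|E(\ell,h]|}.\qquad\square$$

We next find gates in random layered networks. We use a cheap passage surrounded by expensive arcs, a device known from regeneration arguments in first-passage percolation [1].

Divide $L_1,L_2,\dots$ into consecutive *groups* of $\sigma+1$ layers, ignoring an incomplete last group. Each group comprises $w+1$ stages. In a group $L_t,\dots,L_{t+\sigma}$, let $u$ be the first vertex of $L_t$. Call the group *good* if

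- the arc sets entering its layers are complete,
- all arcs incident with $u$ have $\alpha_1,\alpha_2,\alpha_3<1$, and
- all other arcs from a layer of index at most $t$ to a layer of index greater than $t$ have $\alpha_1,\alpha_2\ge5$.

LEMMA 5.4. *The stages of a good group form a gate, with $h=rt$ and the vertex $u$ above.*

*Proof.* The interval is $(i,j]$ with $i=r(t-1)$ and $j=r(t+\sigma)$.

For (G1), let $z\in P_i$ and $s\in P_j$. Every vertex of $C_i$ has arcs to all of $L_t$, and $C_j\subseteq L_{t+1}\cup\dots\cup L_{t+\sigma}$. Distribute $z$ over $L_t$ so that each $v\ne u$ receives $q(v)$ and $u$ receives the rest. Then send $q(v')+s(v')$ from $u$ to each $v'$ in the later layers of the group. This links $s$ to $z$.

For (G2), take a tree flow. Its bypass $y$ is the total flow on the arcs $(v,v')$ named in the third condition. Let such an arc carry $\xi>0$. If $v\notin L_t$, move this amount to the path $v,u,v'$. If $v\in L_t$, let $(v'',v)$ be the arc that supplies $v$, and move the amount from the path $v'',v,v'$ to the path $v'',u,v'$.

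Emptying $(v,v')$ saves at least $5(1+\xi)$. Each of the two arcs at $u$ becomes dearer by at most $2(1+\xi)$, by subadditivity and $\xi^{\alpha_4}\le1+\xi$. No other cost increases. Doing this for all such arcs leaves $s_i$ and $s_j$ unchanged and saves at least $1+y$ if $y>0$. In that case (2) gives $R(i,j]\ge1+y$. □

*Proof of Theorem 5.1.* The lower bound is Proposition 3.1(i). For the upper bound, note that $C_\ell$ is contained in $\sigma$ layers together with at most $r-1$ further vertices. So the width is at most $w$. We may take $U=10^4$, and $\nu=O(\log n)$ by (5).

Whether a group is good depends only on the arcs entering it. The groups are therefore good independently, each with probability at least some $\pi=\pi(r,\sigma,\theta)>0$. Cut the sequence of stages after every good group. Each resulting block contains a good group or ends at $n$, so it is a gate.

At least $\lfloor|i-\ell|/(w+1)\rfloor$ group ends separate stages $i$ and $\ell$. Hence
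$$\mathbb E\,2^{-|m(i)-m(\ell)|}\le(1-\pi/2)^{\lfloor|i-\ell|/(w+1)\rfloor}.\tag{12}$$
The random variable on the left is at most $1$, so the same bound holds for its $\kappa$th moment when $\kappa\ge1$. Minkowski's inequality and a geometric series give
$$\mathbb E\lambda_\ell^\kappa=O(1)\quad\text{for every fixed }\kappa\ge1,\tag{13}$$
uniformly in $\ell$ and $n$.

If $b(\ell)-\ell\ge t$ for an integer $t\ge0$, then $m(\ell+t)-m(\ell)\le1$. By (12) and Markov's inequality,
$$\Pr(b(\ell)-\ell\ge t)\le2(1-\pi/2)^{\lfloor t/(w+1)\rfloor}.\tag{14}$$

Let $\beta_e$ be the fractional part of the parameter $\alpha_1$ of arc $e$. Condition on all other data, including the integer parts $\lfloor\alpha_1\rfloor$. This determines the good groups, while the $\beta_e$ remain independent and uniform on $[0,1)$. Thus Lemma 5.3 applies conditionally with $\phi=1$. Choose a constant $\varepsilon\in(0,1]$ so small that
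$$\big(1+(2\varepsilon)^{1/\mu}\big)^{\mu w(w+1)}(1-\pi/2)<1.$$
Averaging the conditional bound by means of (14) gives $\mathbb E|N_\ell|^\mu=O(1)$, uniformly in $\ell$ and $n$.

Finally, apply Minkowski's inequality to the bound of Theorem 4.1, using (13) with $\kappa=\mu(4w-3)$. The first sum contributes $O(n)$. The last term contributes $O(\log^{w-1}n)\cdot O(\log n)\cdot O(n)$. □

*Proof of Theorem 5.2.* Changing the unit of flow does not affect the method, so assume $Q=1$ and take $U=2$. Use the partition with one block, for which $\lambda_\ell=4n$, and put $\varepsilon=1/(2wn\phi)$. Lemma 5.3 gives $\mathbb E|N_\ell|\le(1+1/(wn))^{wn}<3$. Since $\nu=O(n\log n)$ by (5), Theorem 4.1 gives
$$\mathbb EK=O\big(n^{6w-4}\phi^{w-1}\log^w(2n\phi)\big)=O(n^{6w}\phi^w).\qquad\square$$

Theorem 5.2 applies to the cost distribution of [7] on any network of fixed width with bounded demands, with $\phi=O(n)$ after the costs are rescaled. In particular it covers the transportation networks of [7] when the number of transshipment vertices is fixed and these vertices are numbered first.

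Theorem 5.1 also bounds the total work. An iteration solves at most $wn$ linear programs (1). Their duals have at most $w+1$ variables, so each takes $O(K)$ arithmetic operations [13]. With $\mu=2$ we obtain an expected total of $O(n^3\log^{2w}n)$ arithmetic operations and cost evaluations on random layered networks.

## 6. Conclusions

For the random layered networks of Section 5, the growth seen in Table 1 of [7] is the true order of the number of iterations, up to logarithmic factors. This holds for exact termination, although there are exponentially many states and the method does not know where the gates are.

We have not proved a bound of $O(n)$. The logarithms come from the possible scales of the coordinates of a state and of its error, and we do not know whether they are needed. Good groups are rare, so our constants are very large and do not explain the observed ratio of about 3.6. Our bounds are also of no use for the complete acyclic networks tested in [7], whose width grows with $n$. Whether the expected number of iterations is exponential there remains open.

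## References

1. Ahlberg, D. (2015), Asymptotics of first-passage percolation on one-dimensional graphs, *Advances in Applied Probability* 47: 182–209.
2. Ahmed, S., He, Q., Li, S. and Nemhauser, G.L. (2016), On the computational complexity of minimum-concave-cost flow in a two-dimensional grid, *SIAM Journal on Optimization* 26: 2059–2079.
3. Arya, S., da Fonseca, G.D. and Mount, D.M. (2017), Near-optimal ε-kernel construction and related problems, arXiv:1703.10868.
4. Badics, T. and Boros, E. (1998), Minimization of half-products, *Mathematics of Operations Research* 23: 649–660.
5. Barros, P., Guigues, V., Liang, J. and Monteiro, R. (2026), Dimension-free complexity guarantees for dual dynamic programming, arXiv:2606.10203.
6. Beier, R. and Vöcking, B. (2006), Typical properties of winners and losers in discrete optimization, *SIAM Journal on Computing* 35: 855–881.
7. Burkard, R.E., Dollani, H. and Thach, P.T. (2001), Linear approximations in a dynamic programming approach for the uncapacitated single-source minimum concave cost network flow problem in acyclic networks, *Journal of Global Optimization* 19: 121–139.
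8. Dey, S.S., Molinaro, M. and Xu, J. (2026), Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs, arXiv:2604.23383.
9. Erickson, R.E., Monma, C.L. and Veinott Jr., A.F. (1987), Send-and-split method for minimum-concave-cost network flows, *Mathematics of Operations Research* 12: 634–664.
10. Ford Jr., L.R. and Fulkerson, D.R. (1962), *Flows in Networks*, Princeton University Press, Princeton, New Jersey.
11. Lan, G. (2022), Complexity of stochastic dual dynamic programming, *Mathematical Programming* 191: 717–754.
12. Leclère, V. (2026), SDDP has polynomial iteration complexity in the horizon, arXiv:2610.12713.
13. Megiddo, N. (1984), Linear programming in linear time when the dimension is fixed, *Journal of the ACM* 31: 114–127.
14. Pajor, A. (1985), *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, Paris.
15. Röglin, H. and Teng, S.-H. (2009), Smoothed analysis of multiobjective optimization, in: *Proceedings of the 50th IEEE Symposium on Foundations of Computer Science*, pp. 681–690.
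16. Spielman, D.A. and Teng, S.-H. (2004), Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *Journal of the ACM* 51: 385–463.
17. Zangwill, W.I. (1968), Minimum concave cost flows in certain networks, *Management Science* 14: 429–450.
18. Zhang, S. and Sun, X.A. (2022), Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization, *Mathematical Programming* 196: 935–985.
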